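\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rt}{root}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Causal Inference with Noisy and Missing Covariates\\
without a Low Rank Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many noisy and partly missing covariates can substitute for unobserved confounders. Existing guarantees for nonlinear models rely on the confounders having low dimension. We show that no bound on the dimension is needed. In our model the confounder is any random vector of norm at most $R$ in a Hilbert space, each covariate responds to it through its own unknown monotone link, and missingness may depend on the missing values. The outcome regression and the propensity index are additive in the covariate means, with smoothness $s$ and $s'$, where $s'\le s\le 2$. For $N$ subjects, $p\le N$ covariates and about $m\ge R^2$ recorded covariates per subject, we prove that the minimax error for the average treatment effect is $N^{-1/2}+(R^2/m)^{(s+s')/4}$ up to logarithms. One polynomial-time estimator attains this rate without knowing the links, $R$ or the smoothness. When the second term is negligible, it is equivalent to the efficient estimator that observes the confounders. The main tool is an imputation method whose error bound for every smooth average of a row is the square of its error bound for a typical entry. Under a lattice hardness assumption, monotonicity cannot be dropped.
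\end{abstract}

\section{Introduction}

Observational studies estimate the effect of a treatment by comparing subjects who are alike in the traits that drive both treatment and outcome. These confounders are seldom recorded directly. A medical record, for example, does not contain the patient's state of health. It contains hundreds of test results and codes that respond to that state. Each has its own noise, and most are missing for any one patient.

Kallus, Mao and Udell \citep{kmu} proposed to infer the confounders from such records by low rank matrix factorization and to pass the result to a standard causal method. Their consistency theorem for the average treatment effect (ATE) assumes a known exponential family for the noise, entries missing completely at random, and a linear outcome. It also needs the number $r$ of confounders to be small, since it asks for at least of order $r^6$ recorded entries per subject. They point out that the low rank assumption cannot be verified. Their experiment on twins suggests that the idea survives a wrong noise model and a nonlinear outcome. This leaves open how much structure is really needed. A state of health has no evident dimension, and nobody knows the response curve of every test.

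We show that neither a dimension bound nor a known noise model is needed. We replace the rank by a bound $R$ on the norm of the confounder, and we assume only that each response curve is monotone and Lipschitz. Suppose that there are $p\le N$ covariates and that about $m\ge R^2$ of them are recorded per subject. For additive outcome and treatment models of smoothness $s$ and $s'$, the minimax error of ATE estimation is
\begin{equation}\label{eq:headline}
N^{-1/2}+\bigl(R^2/m\bigr)^{(s+s')/4}
\end{equation}
up to logarithmic factors (Theorems \ref{thm:main} and \ref{thm:lower}). In particular, when $s=s'=2$, about $R^2\sqrt N$ recorded covariates per subject are necessary for root-$N$ estimation and sufficient for efficient confidence intervals. Our estimator runs in polynomial time. The lower bound holds even for an analyst who knows the joint law of confounders and covariates.

The obstacle is that, without low rank, the covariate matrix can be reconstructed only slowly. The optimal root mean squared error is about $\sqrt\delta$, where $\delta\approx R/\sqrt m$, even for a known link \citep{caizhou}. A doubly robust estimator multiplies two such errors. This gives $\delta$, which is never below $N^{-1/2}$ when $m\le N$. We construct an imputation whose errors cancel: each smooth average of an imputed row is accurate to $\delta$ (Theorem \ref{thm:prep}). The product of two errors is then $\delta^2$. Like matrix factorization, this is a preprocessing step that uses neither treatments nor outcomes. It has no loss function, rank or penalty to choose.

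{\bf Related work.} Agarwal and Singh \citep{agarwalsingh} obtain root-$N$ inference from corrupted covariates whose mean matrix is approximately low rank. Huang and Gu \citep{huanggu} develop inference for low rank exponential family models with missing entries. Hirshberg \citep{hirshberg} allows weak factors in linear regression with errors in variables. The closest causal results are those for nonlinear factor models with unknown links. Abadie, Agarwal and Shah \citep{aas} prove consistency at rates that depend on the latent dimension. Feng \citep{feng} and Deaner, Hsiang and Zeleneev \citep{dhz} prove asymptotic normality when that dimension is fixed. These papers allow general smooth outcome regressions, so our results do not contain theirs. With a fixed dimension and a known likelihood, much smaller bias is possible \citep{beyhum}. Ganti, Balzano and Willett \citep{ganti} introduced matrix completion under one unknown monotone link. Their bound involves the rank and the distance between the matrices before and after the link.

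Our preprocessing combines three known ideas. The first is defensive forecasting \citep{vovk}; see \citep{dworkkernel} for a recent kernel version. The second is matrix exponential weighting \citep{tsuda}, which was applied to matrix prediction in \citep{hazan}. The third is that calibration can replace knowledge of a monotone link \citep{isotron,gopalan,gollakota}. What we add is a spectral bound on the residuals that controls the error row by row and removes the first-order bias of all smooth averages at once. Removing plug-in bias by solving score equations is the principle of targeted learning \citep{tmle,kdpe}. Our causal step uses the doubly robust score \citep{rrz}, with separate folds and undersmoothing as in \citep{neweyrobins}. Our lower bound uses moment matching \citep{lepski}.

{\bf Notation.} We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. The norm $\|\cdot\|$ is the Hilbert norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Hilbert spaces are real and separable. A \emph{link} is a nondecreasing $1$-Lipschitz map from $\R$ to $[0,1]$. We fix a constant $L\ge4$. Positive constants $c,C$ depend only on $L$ and the smoothness indices, and may change between lines. We take $N\ge8$ divisible by four and put $\ell=\log(Np)$.

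\section{Causal inference with calibrated imputation}

This section sets up the model, explains what a preprocessing step must achieve, and describes the procedure.

\subsection{Problem formulation}

There are $N$ independent and identically distributed subjects. We omit the subject index $i$ where possible. Each subject has a confounder $U$ in a Hilbert space, a treatment $T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and covariates $X_1,\dots,X_p\in[0,1]$. Covariate $j$ is recorded if $D_j=1$ and missing if $D_j=0$. We observe $T$, $Y=Y(T)$ and the record $O=(D_j,D_jX_j)_{j\le p}$. The target is $\tau=\E[Y(1)-Y(0)]$.

\begin{assumption}[Unconfoundedness and overlap]\label{as:unconf}
For $t=0,1$, we have $\E[Y(t)\mid U,O,T]=\mu_t(U)$, $\Var(Y(t)\mid U,O,T)\le L$ and $\E\mu_t^2\le L$. The propensity $e=\prob(T=1\mid U,O)$ lies in $[1/L,1-1/L]$.
\end{assumption}

\begin{assumption}[Monotone measurements]\label{as:meas}
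Given $U$, the pairs $(D_j,X_j)$ are independent over $j$, and
\[
M_j:=\E[X_j\mid U,D_j=1]=g_j(\langle U,V_j\rangle)
\]
for unknown links $g_j$ and unknown loadings with $\|V_j\|\le1$. For some $R\ge1$, $\prob(\|U\|>R)\le1/N$.
\end{assumption}

There is no condition on singular values, and the links may be flat in places. Other Lipschitz constants are absorbed into $R$ by rescaling $U$. Binary, ordinal, count and continuous data enter after an increasing transformation into $[0,1]$. In a natural exponential family, the derivative of the transformed mean is the covariance of two increasing functions, so monotonicity is automatic. Smooth nonlinear factor models are also covered. If each $M_j$ is a function of a latent variable and lies in a fixed ball of a reproducing kernel Hilbert space (RKHS) with bounded kernel, take $U$ proportional to the feature vector of that variable.

\begin{assumption}[Missingness]\label{as:miss}
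For some $\rho\in(0,1]$,
\[
\prob(D_j=1\mid U)=\frac{\rho}{a(U)\,b_j(M_j)},
\]
where the unknown functions $a$ and $b_j$ take values in $[1,L]$ and each $b_j$ is $L$-Lipschitz on $[0,1]$.
\end{assumption}

Missingness completely at random is the case $a=b_j=1$. The factor $a$ lets sicker patients receive more tests. The factor $b_j$ lets a value influence its own recording. For example, if a binary $X_j$ is recorded with probability $\rho/b_j(X_j)$, the assumption holds with $b_j$ extended linearly to $[0,1]$. We put
\[
m=\rho p,\qquad \delta^2=R^2\ell^3\Bigl(\frac1{\rho p}+\frac1{\rho N}\Bigr).
\]
Up to constants, $m$ is the expected number of recorded covariates per subject.

Some assumption must connect the outcome to what the covariates measure. We express it through the mean profile $M=(M_1,\dots,M_p)$. For $0<s\le1$, call $f:[0,1]\to\R$ \emph{$s$-smooth} if $|f|\le L$ and $|f(x)-f(y)|\le L|x-y|^s$. For $1<s\le2$, call it $s$-smooth if $|f|\le L$ and $f'$ is $(s-1)$-smooth. Let $\mathcal A(s)$ consist of the functions $x\mapsto p^{-1}\sum_jf_j(x_j)$ with all $f_j$ being $s$-smooth.

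\begin{assumption}[Outcome and treatment]\label{as:smooth}
Let $0<s\le2$ and $0\le s'\le s$. For $t=0,1$, $\mu_t(U)=F_t(M)$ with $F_t\in\mathcal A(s)$. If $s'>0$, then $e=g_0(F_e(M))$ for an unknown link $g_0$ and some $F_e\in\mathcal A(s')$. If $s'=0$, the propensity is not restricted further.
\end{assumption}

Thus a confounder may affect the outcome through any trait that shows in many covariates. When $s'=0$, treatment may even depend on the measurement noise. Corollary \ref{cor:general} below treats functions that are not additive.

\subsection{Measurement noise and bias}

Let $Z$ be a summary of the record $O$. Matching, weighting and nonparametric regression on $Z$ all target
\[
\tau_Z=\E\bigl[\E(Y\mid Z,T=1)-\E(Y\mid Z,T=0)\bigr].
\]
The following bound is standard. Write $\sigma_Z(W)^2=\E\Var(W\mid Z)$.

\begin{proposition}\label{prop:bias}
Under Assumption \ref{as:unconf}, $|\tau_Z-\tau|\le L\,\sigma_Z(e)\,\{\sigma_Z(\mu_0)+\sigma_Z(\mu_1)\}$.
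\end{proposition}

A summary therefore need not recover $U$. It need only predict three functions of $U$. These functions are unknown at the preprocessing stage, so we look for one imputed profile $\hat M$ for which $F(\hat M)$ is close to $F(M)$ for every $F$ in a large class.

\begin{definition}
A function $F:[0,1]^p\to\R$ is \emph{$A$-regular} if $F(x)=G\bigl(p^{-1}\sum_jf_j(x_j)\bigr)$, where the $f_j$ take values in a Hilbert space, $G$ is $1$-Lipschitz on that space, and each $f_j'$ is $A$-Lipschitz and bounded in norm by $A$.
\end{definition}

\subsection{Calibrated imputation preprocessing}

If imputed values equal the true means, the residuals in different columns are uncorrelated. This remains true when each residual is multiplied by a function of its imputed value. Our method enforces a spectral version of this property. It has two building blocks.

The first is a feature map $\psi$ for a number in $[0,1]$. Let $J$ be the smallest power of two exceeding $N$. Identify the grid points $k/(J-1)$, $0\le k<J$, in order, with the leaves of a complete binary tree. At a grid point, $\psi\in\R^{2J-1}$ is the indicator of the nodes on the path from the root to that leaf, scaled to unit length. Between grid points, $\psi$ is linear. Thus $\|\psi(x)\|\le1$. Let $\psi_j(x)\in\R^{p(2J-1)}$ contain $\psi(x)$ in block $j$ and zeros elsewhere.

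The second is the defensive forecasting rule. For continuous $S:[0,1]\to\R$, let $\rt(S)$ be the smallest $x$ with $S(x)\le0$, or $1$ if there is no such $x$. Then
\begin{equation}\label{eq:root}
\bigl(y-\rt(S)\bigr)\,S\bigl(\rt(S)\bigr)\le0\qquad\text{for all }y\in[0,1].
\end{equation}

{\bf Imputing one row.} Let $K$ be a positive semidefinite matrix of order $p(2J-1)$ with trace one. Start from $z=0$. For $j=1,\dots,p$, set
\begin{equation}\label{eq:row}
\hat M_j=\rt\bigl(x\mapsto z^\top K\psi_j(x)\bigr),\qquad
z\leftarrow z+D_j(X_j-\hat M_j)\,\psi_j(\hat M_j).
\end{equation}
Every entry, recorded or not, is imputed from the entries before it.

{\bf Learning $K$.} Go through $N_0=N/4$ training subjects in order. Impute row $i$ using
\begin{equation}\label{eq:mw}
K_i=\frac{\exp\bigl(\sum_{l<i}Q_l\bigr)}{\tr\exp\bigl(\sum_{l<i}Q_l\bigr)},\qquad
Q_l=\frac{z_lz_l^\top}{n_l},\qquad n_l=1\vee\sum_jD_{lj},
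\end{equation}
where $z_l$ is the final value of $z$ for row $l$. Then draw $I$ uniformly from $\{1,\dots,N_0\}$ and use $K=K_I$ for all other subjects. The matrix $K_i$ emphasizes the directions in which earlier residuals were large, and \eqref{eq:row} keeps the next residual small in those directions.

{\bf Estimating the effect.} Fix a positive semidefinite kernel $\kappa$ on $[0,1]^p$ with $\kappa(x,x)\le1$, and let $\|\cdot\|_\kappa$ be its RKHS norm. The default is $\kappa(x,x')=(2p)^{-1}\sum_j(1+x_j\wedge x_j')$, for which
\begin{equation}\label{eq:rkhs}
\Bigl\|\frac1p\sum_jf_j(x_j)\Bigr\|_\kappa^2\le\frac2p\sum_j\Bigl(f_j(0)^2+\int_0^1(f_j')^2\Bigr).
\end{equation}
Split the subjects into four folds of size $N_0$.
\begin{enumerate}
\item Learn $K$ on the first fold, and compute $\hat M_i$ for all other subjects.
\item On the second fold, let $\hat\mu_t$ minimize $N_0^{-1}\sum_i\one\{T_i=t\}(Y_i-F(\hat M_i))^2+\lambda\|F\|_\kappa^2$ over $F$, with $\lambda=\ell/N$.
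\item On the third fold, define in order
\[
\hat e_i(x)=\rt\Bigl(y\mapsto\sum_{l<i}(T_l-P_l)\bigl\{\kappa(\hat M_l,x)+\psi(P_l)^\top\psi(y)\bigr\}\Bigr),\qquad P_i=\hat e_i(\hat M_i).
\]
Let $\hat e$ be the average of the functions $\hat e_i$, clipped to $[1/L,1-1/L]$.
\item On the fourth fold, evaluate the fitted functions at $\hat M_i$ and form
\[
\hat\Gamma_i=\hat\mu_1-\hat\mu_0+\frac{T_i(Y_i-\hat\mu_1)}{\hat e}-\frac{(1-T_i)(Y_i-\hat\mu_0)}{1-\hat e}.
\]
\end{enumerate}
Rotate the folds so that every subject receives a score, and let $\hat\tau$ be the average score. The only model constant used is the overlap bound $L$. The computation consists of linear algebra on matrices of order $O(Np)$ and of finding roots of piecewise linear functions with $O(N)$ pieces. It takes polynomial time.

\section{Theoretical guarantee}

We first state what the causal step needs from a preprocessing rule, and then show that calibrated imputation provides it. All proofs are in Appendix A.

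Let $\Gamma_i$ be the score with the true $\mu_t(U_i)$ and $e_i$ in place of the fitted values, and let $\hat\tau^*=N^{-1}\sum_i\Gamma_i$. This oracle estimator is unbiased, and $\E|\hat\tau^*-\tau|\le CN^{-1/2}$. The variance of $\Gamma_i$ is the nonparametric efficiency bound for a study that observes the confounders \citep{hahn}. Below, expectations involving $\hat M$ are over the training fold, the index $I$ and an independent subject.

\begin{theorem}\label{thm:generic}
Let Assumption \ref{as:unconf} hold, and let $\hat M$ be computed from $O$ by any rule learned on the first fold. Suppose that $\varepsilon\ge N^{-1/2}$ and that some $F_0,F_1$ satisfy
\[
\E\bigl(\mu_t-F_t(\hat M)\bigr)^2+\lambda\|F_t\|_\kappa^2\le\varepsilon^2 .
\]
Then, with $\varepsilon'=1$,
\[
\E|\hat\tau-\hat\tau^*|\le C\bigl\{\varepsilon\varepsilon'+(N\ell)^{-1/2}\bigr\},\qquad
\E(\hat\Gamma_i-\Gamma_i)^2\le C\bigl\{\varepsilon^2+(\varepsilon')^2+1/\ell\bigr\}.
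\]
Suppose also that $e=g_0(\eta)$ for a link $g_0$ and a function $\eta$ of $(U,O)$. Then for any $A\ge1$ and any $F$ with $\|F\|_\kappa\le A$, the same bounds hold with $(\varepsilon')^2=\E(\eta-F(\hat M))^2+A\ell/\sqrt N$.
\end{theorem}

The next theorem is the core of the paper.

\begin{theorem}\label{thm:prep}
Under Assumptions \ref{as:meas} and \ref{as:miss}, the imputation \eqref{eq:row}--\eqref{eq:mw} satisfies
\begin{equation}\label{eq:entry}
\E\Bigl[\Bigl(\frac1p\sum_j(\hat M_j-M_j)^2\Bigr)^2\Bigr]\le C\delta^2 .
\end{equation}
Moreover, for every $A$-regular function $F$,
\begin{equation}\label{eq:plugin}
\E\bigl(F(\hat M)-F(M)\bigr)^2\le CA^2\delta^2 .
\end{equation}
\end{theorem}

By \eqref{eq:entry}, a typical entry is accurate to $\sqrt\delta$. Lipschitz continuity would give the same accuracy for $F(\hat M)$. Inequality \eqref{eq:plugin} improves this to $\delta$, although the algorithm does not know $F$. Combining the two theorems gives our main upper bound.

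\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:unconf}--\ref{as:smooth}, the estimator with the default kernel satisfies
\[
\E|\hat\tau-\hat\tau^*|\le C\bigl\{\ell^{3/2}\delta^{(s+s')/2}+(N\ell)^{-1/2}\bigr\}.
\]
Consider a sequence of problems with $N\to\infty$ and $\ell^{3/2}\delta^{(s+s')/2}=o(N^{-1/2})$. Then $\sqrt N(\hat\tau-\hat\tau^*)\to0$ in probability. If also $\Var\Gamma_i$ is bounded away from zero and $\E|\Gamma_i|^3$ is bounded, then $\sqrt N(\hat\tau-\tau)/\hat\sigma$ converges in law to $\mathcal N(0,1)$, where $\hat\sigma^2$ is the sample variance of the $\hat\Gamma_i$.
\end{theorem}

For $p\le N$ we have $\delta^2\le2\ell^3R^2/m$, which gives the upper bound in \eqref{eq:headline}. The same proof, with Proposition \ref{prop:bias}, shows that $\E|\tau_{\hat M}-\tau|\le C\delta^{(s+s')/2}$. So other adjustment methods applied to $\hat M$ also have nearly the right target.

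Additivity is not essential for the upper bound.

\begin{corollary}\label{cor:general}
Let Assumptions \ref{as:unconf}--\ref{as:miss} hold, let $\kappa$ be any kernel as above, and let $A\ge1$. Suppose that $\E(\mu_t-F_t(M))^2\le A^2/N$ for $A$-regular functions $F_t$ with $\|F_t\|_\kappa\le A$. Then $\E|\hat\tau-\tau|\le CA\delta$. If also $e=g_0(\eta)$ for a link $g_0$, and $\eta$ has an approximation of the same kind, then
\[
\E|\hat\tau-\hat\tau^*|\le C\bigl\{A^3\ell^{3/2}\delta^2+(N\ell)^{-1/2}\bigr\}.
\]
\end{corollary}

For comparison with \citep{kmu}, take logistic covariates of rank $r$. Suppose that $\|U\|\le L\sqrt r$, $|\langle U,V_j\rangle|\le L$, and that $\Sigma=p^{-1}\sum_jV_jV_j^\top$ has smallest eigenvalue at least $1/(Lr)$. Then
\[
U=\frac1p\sum_j\Sigma^{-1}V_j\operatorname{logit}(M_j).
\]
The logit is smooth on the range of the $M_j$, and we extend it smoothly to $[0,1]$. Hence every $1$-Lipschitz function of $U$ is a $Cr$-regular function of $M$. By \eqref{eq:rkhs}, the corollary covers linear outcomes and logistic propensities with coefficient vectors of bounded norm, with $A=Cr$. It yields efficient inference in that model without using the rank or the noise law.

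\section{Optimality results}

The exponent in Theorem \ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $R^2\le m$. For every estimator $\tilde\tau$ there is a law satisfying Assumptions \ref{as:unconf}--\ref{as:smooth} under which
\[
\E|\tilde\tau-\tau|\ge c\bigl\{N^{-1/2}+\ell^{-4}(R^2/m)^{(s+s')/4}\bigr\}.
\]
This remains true if the law of $(U,O)$ is known, the covariates are binary with the logistic link, and entries are missing completely at random. For $s=2$ it also holds, with other known links, when each $\mu_t$ has the linear form $\alpha_0+p^{-1}\sum_j\alpha_j\langle U,V_j\rangle$ with all $|\alpha_j|\le1$.
\end{theorem}

Thus, for $p\le N$, not knowing the loadings, the links and the missingness mechanism costs at most a logarithmic factor. The hard instances have about $R\sqrt m$ weak confounders. None of them can be estimated accurately from a subject's record, but together they shift the outcome.

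Monotonicity is also needed, for a computational reason. In the \emph{continuous learning with errors} (CLWE) problem, one receives polynomially many pairs $(y_j,z_j)$ with independent $y_j\sim\mathcal N(0,I_r/2\pi)$. The task is to decide whether the $z_j$ are independent and uniform on $[0,1)$, or whether
\[
z_j=2\sqrt r\,\langle w,y_j\rangle+\nu_j \pmod 1
\]
for one uniformly random unit vector $w$ and independent $\nu_j\sim\mathcal N(0,1/8\pi)$. Bruna, Regev, Song and Tang \citep{clwe} show that a polynomial-time test with non-negligible advantage would give a polynomial-time quantum algorithm for approximating the length of the shortest lattice vector within a factor $\tilde O(r)$. The next result adapts the use of CLWE for periodic neurons in \citep{periodic}.

\begin{proposition}\label{prop:hard}
Assume that no such test exists. Fix an integer $k\ge1$, and let $N=4r^k$, $p=N^3$, $\rho=1$, $R=4\pi r$ and $s=s'=2$, with $r\to\infty$. If the $g_j$ are $1$-Lipschitz but need not be monotone, then no polynomial-time estimator of $\tau$ is uniformly consistent under Assumptions \ref{as:unconf}--\ref{as:smooth}.
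\end{proposition}

With monotone links and $k\ge5$, Theorem \ref{thm:main} gives oracle efficiency for these same parameters.

\section{Conclusion}

Noisy and incomplete covariates can remove confounding of any dimension, under unknown monotone noise models and in polynomial time. For additive models with $p\le N$, the attainable accuracy is \eqref{eq:headline} up to logarithms. We have not determined the minimax rate for $p>N$, for $s'>s$, or for smoothness above two. In particular, Theorem \ref{thm:lower} does not cover the case in which the link is logistic and the outcome is also linear. Our results are theoretical. We report no experiments, and the matrices in \eqref{eq:mw} would have to be compressed for large studies.

\appendix
\section{Proofs}

We write $\E'$ and $\|\cdot\|_2$ for the expectation and the $L^2$ norm over a new subject, with all training data fixed. For a function $h$ from $[0,1]$ to a Hilbert space, $\|h\|_{BV}$ is $\|h(0)\|$ plus the total variation of $h$. We write $\bar h$ for the linear interpolant of $h$ on the grid that defines $\psi$. The mesh of this grid is at most $1/N$.

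\subsection{Measurement Noise and Bias}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
We have $\E(Y\mid Z,T=1)=\E(e\mu_1\mid Z)/\E(e\mid Z)$, and similarly for $T=0$. Therefore
\[
\tau_Z-\tau=\E\Bigl[\frac{\Cov(e,\mu_1\mid Z)}{\E(e\mid Z)}+\frac{\Cov(e,\mu_0\mid Z)}{\E(1-e\mid Z)}\Bigr].
\]
Apply overlap and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
It suffices to treat one rotation of the folds and the treated arm. The control arm is symmetric. The treated arm contributes
\[
\Xi=(1-T/\hat e)(\hat\mu_1-\mu_1)+T(1/\hat e-1/e)(Y-\mu_1)
\]
to $\hat\Gamma-\Gamma$. Put $\gamma=1/e-1/\hat e$, so that $|\gamma|\le L^2|\hat e-e|$. By Assumption \ref{as:unconf},
\[
\E'\Xi=\E'[T\gamma(\hat\mu_1-\mu_1)],\qquad
\E'\Xi^2\le C\bigl(\|\hat\mu_1-\mu_1\|_2^2+\|\hat e-e\|_2^2\bigr).
\]
We have $\E\|\hat e-e\|_2^2\le C(\varepsilon')^2$. This is trivial for $\varepsilon'=1$, and is Lemma \ref{lem:prop} otherwise. Given the preprocessing rule, the function $\gamma$ is independent of the second fold. Lemma \ref{lem:ridge} and Cauchy--Schwarz therefore give
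\[
\E|\E'\Xi|\le C\varepsilon\varepsilon',\qquad \E\,\Xi^2\le C\{\varepsilon^2+(\varepsilon')^2+1/\ell\}.
\]
The average of $\Xi$ over the fourth fold differs from $\E'\Xi$ by at most $(\E\,\Xi^2/N_0)^{1/2}$ in expected absolute value. Both $\varepsilon$ and $\varepsilon'$ are at least $N^{-1/2}$, so this is at most $C\{\varepsilon\varepsilon'+(N\ell)^{-1/2}\}$.
\end{proof}

The first bound in the next lemma is a leave-one-out argument \citep{zhang}. The second uses the duality between ridge regression and balancing weights; compare \citep{amle}.

\begin{lemma}[Ridge regression]\label{lem:ridge}
Fix the preprocessing rule and a bounded function $\gamma$ of $(U,O)$. Let $\varepsilon_0^2=\|\mu_1-F_1(\hat M)\|_2^2+\lambda\|F_1\|_\kappa^2$. With expectations over the second fold,
\[
\E\|\hat\mu_1-\mu_1\|_2^2\le C(\varepsilon_0^2+1/\ell),\qquad
\E\bigl|\E'[T\gamma(\hat\mu_1-\mu_1)]\bigr|\le C\|\gamma\|_2(\varepsilon_0+N^{-1/2}).
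\]
\end{lemma}

\begin{proof}
Let $\phi_i=T_i\kappa(\hat M_i,\cdot)$, an element of the RKHS with norm at most one. Note that $N_0\lambda=\ell/4\ge1/2$.

For the first bound, add an independent subject and refit, minimizing the sum of squares plus $N_0\lambda\|F\|_\kappa^2$. By the Sherman--Morrison formula, the new subject's residual before refitting is at most $1+1/(N_0\lambda)$ times its residual after refitting, in absolute value. The residuals after refitting are exchangeable. Their sum of squares is at most the value of the objective at $F_1$. With $\sigma^2=\E[T(Y-\mu_1)^2]\le L$, we get
\[
\sigma^2+\E\,\E'[T(\hat\mu_1-\mu_1)^2]=\E\,\E'[T(Y-\hat\mu_1)^2]\le(1+4/\ell)^2(\sigma^2+\varepsilon_0^2).
\]
The first bound follows by overlap.

For the second bound, let $\E_N$ denote the average over the fold. Put $d=\mu_1-F_1(\hat M)$, $\nu=T(Y-\mu_1)$, and
\[
v=\E'[\gamma\phi],\qquad w=(\E_N[\phi\otimes\phi]+\lambda)^{-1}v,\qquad
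\Lambda^2=\langle v,w\rangle=\E_N\langle w,\phi\rangle^2+\lambda\|w\|^2 .
\]
The normal equations give
\[
\E'[T\gamma(\hat\mu_1-\mu_1)]=\E_N[\langle w,\phi\rangle d]-\lambda\langle w,F_1\rangle+\E_N[\langle w,\phi\rangle\nu]-\E'[T\gamma d].
\]
In absolute value, the first two terms together are at most $\Lambda(\E_Nd^2+\lambda\|F_1\|_\kappa^2)^{1/2}$, and the last is at most $\|\gamma\|_2\varepsilon_0$. Given all $(U_i,O_i,T_i)$, the third has mean zero and variance at most $L\Lambda^2/N_0$. It remains to bound $\Lambda$. By Cauchy--Schwarz,
\[
\Lambda^2=\E_N[\gamma\langle w,\phi\rangle]+\langle v-\E_N[\gamma\phi],w\rangle
\le\Lambda\bigl(\E_N\gamma^2+\|v-\E_N[\gamma\phi]\|^2/\lambda\bigr)^{1/2}.
\]
Hence $\E\Lambda^2\le\{1+1/(N_0\lambda)\}\|\gamma\|_2^2\le3\|\gamma\|_2^2$. One more application of Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{lemma}[Propensity]\label{lem:prop}
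Let $e=g_0(\eta)$ for a link $g_0$, and let $\|F\|_\kappa\le A$ with $A\ge1$. Then
\[
\E\|\hat e-e\|_2^2\le C\bigl\{\E(\eta-F(\hat M))^2+A\ell/\sqrt N\bigr\}.
\]
\end{lemma}

\begin{proof}
On the third fold, let $\zeta=\sum_i(T_i-P_i)\bigl(\kappa(\hat M_i,\cdot),\psi(P_i)\bigr)$. By \eqref{eq:root}, each summand has a nonpositive inner product with the sum of the earlier ones. Thus $\|\zeta\|^2\le2N_0$.

Put $t_i=F(\hat M_i)$, so that $|t_i|\le A$. Take $H$ from Lemma \ref{lem:inverse} with $g=g_0$ and $B=2A$. By Lemma \ref{lem:tree}, $\bar H$ is a linear function of $\psi$ with coefficient norm at most $CA\ell$. Therefore
\begin{equation}\label{eq:propsum}
\sum_i(T_i-P_i)\bigl(t_i-\bar H(P_i)\bigr)\le CA\ell\|\zeta\|\le CA\ell\sqrt N .
\end{equation}
We claim that
\[
(e_i-P_i)^2\le(e_i-P_i)\bigl(t_i-\bar H(P_i)\bigr)+|e_i-P_i|\,|\eta_i-t_i|+5(\eta_i-t_i)^2+10A/N .
\]
If $|\eta_i|\le2A$, this follows from Lemma \ref{lem:inverse} at $t=\eta_i$. Otherwise $|\eta_i-t_i|>A$, and the left side exceeds the first term on the right by at most $5A\le5(\eta_i-t_i)^2$.

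Bound the second term on the right by $\{(e_i-P_i)^2+(\eta_i-t_i)^2\}/2$, sum over $i$ and take expectations. The conditional mean of $T_i$ given the earlier data and $(U_i,O_i)$ is $e_i$, so \eqref{eq:propsum} bounds the first term. This proves the stated bound for $N_0^{-1}\sum_i\E(e_i-P_i)^2$. Since $\hat e_i$ depends only on earlier data, $\E(e_i-P_i)^2=\E\|\hat e_i-e\|_2^2$. Averaging and clipping do not increase the mean squared error.
\end{proof}

The next lemma is the usual dyadic decomposition of partial sums, as in \citep{tree}.

\begin{lemma}[Tree features]\label{lem:tree}
For every Hilbert-valued $h$ with $\|h\|_{BV}\le B$, there is a linear map $W$ with $W\psi(x)=\bar h(x)$ for all $x$ and $\|W\|_F\le CB\ell$.
\end{lemma}

\begin{proof}
Let $x_k=k/(J-1)$, and let $d=1+\log_2J\le C\ell$ be the number of nodes on a path. The leaves $l,\dots,J-1$ form a disjoint union of at most $d$ subtrees. Let $w_l$ be $\sqrt d$ times the indicator of the roots of these subtrees. Then $\|w_l\|\le d$ and $w_l^\top\psi(x_k)=\one\{k\ge l\}$. Take $W=h(0)w_0^\top+\sum_{l\ge1}\{h(x_l)-h(x_{l-1})\}w_l^\top$.
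\end{proof}

\begin{lemma}[Inverse link]\label{lem:inverse}
For every link $g$ and $B\ge1$, there is $H:[0,1]\to[-B-1,B+1]$ with $\|H\|_{BV}\le6B$ such that
\[
(g(t)-x)^2\le(g(t)-x)\bigl(t-\bar H(x)\bigr)+5B/N\qquad\text{for }|t|\le B,\ x\in[0,1].
\]
\end{lemma}

\begin{proof}
Redefine $g$ outside $[-B,B]$ to have slope one until it reaches $0$ or $1$. It then maps $[-B-1,B+1]$ onto $[0,1]$. Let $H(x)$ be the smallest preimage of $x$ in that interval. This function is increasing, which gives the bound on $\|H\|_{BV}$. Since $g$ is nondecreasing and $1$-Lipschitz,
\[
(g(t)-x')^2\le(g(t)-x')(t-H(x'))\qquad\text{for all }x'\in[0,1].
\]
Let $x'$ be an endpoint of the grid cell containing $x$. Replacing $g(t)-x'$ by $g(t)-x$ changes the left side by at most $2/N$ and the right side by at most $(2B+1)/N$. Now take the convex combination over the two endpoints that defines $\bar H(x)$.
\end{proof}

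\subsection{Proof of Theorem \ref{thm:prep}}

Both claims are trivial if $\delta>1$. We assume $\delta\le1$, so that $m\ge1$. For a new subject, put $n=1\vee\sum_jD_j$ and
\[
\Delta_j=M_j-\hat M_j,\qquad \omega_j=\frac1{a(U)b_j(M_j)}\in[L^{-2},1],\qquad
\mathcal G=\{n\le2m,\ \|U\|\le R\}.
\]
Chebyshev's inequality, applied given $U$, shows that $\prob(\mathcal G^c)\le1/m+1/N\le\delta^2$.

\begin{proof}[Proof of Theorem \ref{thm:prep}]
Take $H_j$ from Lemma \ref{lem:inverse} with $g=g_j$ and $B=R$. Apply that lemma at $t=\langle U,V_j\rangle$ and $x=\hat M_j$, multiply by $\omega_j$, and average over $j$. On $\mathcal G$ this gives
\[
\frac1{L^2p}\sum_j\Delta_j^2\le R\,\Bigl\|\frac1p\sum_j\omega_j\Delta_jV_j\Bigr\|+\Bigl|\frac1p\sum_j\omega_j\Delta_j\bar H_j(\hat M_j)\Bigr|+\frac{5R}N .
\]
Apply Lemma \ref{lem:test} to the constant functions $h_j=V_j$ with $B=1$, and to $h_j=H_j$ with $B=6R$. Since $R/N\le\delta$, each term on the right has second moment at most $C\delta^2$ on $\mathcal G$. Off $\mathcal G$ we use $|\Delta_j|\le1$. This proves \eqref{eq:entry}.

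Now let $F$ be $A$-regular, and put $h_j=b_jf_j'$. This function is $2LA$-Lipschitz, so $\|h_j\|_{BV}\le3LA$ and $\|\bar h_j(x)-h_j(x)\|\le2LA/N$. Also
\[
a(U)\,\omega_j\,h_j(\hat M_j)=\frac{b_j(\hat M_j)}{b_j(M_j)}\,f_j'(\hat M_j),\qquad
\Bigl|\frac{b_j(\hat M_j)}{b_j(M_j)}-1\Bigr|\le L|\Delta_j| .
\]
Taylor's formula gives $\|f_j(M_j)-f_j(\hat M_j)-\Delta_jf_j'(\hat M_j)\|\le A\Delta_j^2/2$. Since $G$ is $1$-Lipschitz, these bounds imply
\[
|F(M)-F(\hat M)|\le L\,\Bigl\|\frac1p\sum_j\omega_j\Delta_j\bar h_j(\hat M_j)\Bigr\|+CA\Bigl(\frac1p\sum_j\Delta_j^2+\frac1N\Bigr).
\]
On $\mathcal G$, Lemma \ref{lem:test} bounds the first term and \eqref{eq:entry} bounds the second. Off $\mathcal G$ we use $|F(M)-F(\hat M)|\le A$. This proves \eqref{eq:plugin}.
\end{proof}

\begin{lemma}[Cancellation of errors]\label{lem:test}
For any fixed functions $h_1,\dots,h_p$ with values in a Hilbert space and $\|h_j\|_{BV}\le B$,
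\[
\E\Bigl[\one_{\mathcal G}\,\Bigl\|\frac1p\sum_j\omega_j\Delta_j\bar h_j(\hat M_j)\Bigr\|^2\Bigr]\le CB^2\delta^2/R^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:tree} in each block. We obtain a linear map $W$ with $\|W\|_F^2\le CpB^2\ell^2$ such that the final residual vector of any row satisfies
\[
Wz=\sum_jD_j(X_j-\hat M_j)\,\bar h_j(\hat M_j).
\]
On the training fold, $\sum_i\|Wz_i\|^2/n_i\le\|W\|_F^2\,\|\sum_iQ_i\|$. The matrix $K_i$ is independent of training subject $i$. So a new subject processed with $K_i$ has the same law as that subject. Averaging over $I$ and using Lemma \ref{lem:white},
\[
\E\bigl[\one_{\mathcal G}\|Wz/m\|^2\bigr]\le\frac2m\,\E\frac{\|Wz\|^2}{n}
\le\frac{CpB^2\ell^2}{m}\Bigl(\frac\ell N+\frac1p\Bigr)\le\frac{CB^2\delta^2}{R^2}.
\]
Next condition on $K$ and $U$. The value $\hat M_j$ depends only on the entries before $j$. Given those entries, the $j$th summand of $Wz$ has mean $\rho\,\omega_j\Delta_j\bar h_j(\hat M_j)$ and second moment at most $\rho B^2$. Martingale differences are orthogonal, so
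\[
\E\Bigl\|\frac{Wz}m-\frac1p\sum_j\omega_j\Delta_j\bar h_j(\hat M_j)\Bigr\|^2\le\frac{B^2}m\le\frac{B^2\delta^2}{R^2}.
\]
Combining the two displays proves the lemma.
\end{proof}

\begin{lemma}[Spectral bound on the residuals]\label{lem:white}
On the training fold, $\E\|\sum_iQ_i\|\le C(\ell+N/p)$.
\end{lemma}

\begin{proof}
Let $K_i^{jj}$ be the $j$th diagonal block of $K_i$. Expand $z^\top K_iz$ after step $j$ of \eqref{eq:row}. The cross term is nonpositive by \eqref{eq:root}, and the new square term is at most $D_{ij}\tr K_i^{jj}$. Hence
\begin{equation}\label{eq:gain}
\tr(K_iQ_i)\le\sum_j\frac{D_{ij}}{n_i}\tr K_i^{jj}.
\end{equation}
Given $U_i$, the sum $\sum_{k\ne j}D_{ik}$ is independent of $D_{ij}$ and stochastically dominates a binomial variable with parameters $p-1$ and $x=\rho/L^2$. For such a variable $Z$, $\E[1/(1+Z)]\le1/(px)$. Thus $\E[D_{ij}/n_i]\le L^2/p$. Since $K_i$ is independent of subject $i$ and has trace one, \eqref{eq:gain} gives $\E\tr(K_iQ_i)\le L^2/p$.

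The increments of $z_i$ lie in different blocks, so $\|z_i\|^2\le n_i$. Therefore $Q_i$ has eigenvalues in $[0,1]$, and $\exp(Q_i)\preceq\mathrm{Id}+2Q_i$. Put $S_i=\sum_{l\le i}Q_l$. The Golden--Thompson inequality states that $\tr\exp(S+Q)\le\tr(\exp S\exp Q)$ for symmetric $S,Q$. It gives
\[
\tr\exp(S_i)\le\{1+2\tr(K_iQ_i)\}\,\tr\exp(S_{i-1}).
\]
The matrices have order at most $4Np$. Taking logarithms and summing,
\[
\|S_{N_0}\|\le\log\tr\exp(S_{N_0})\le\log(4Np)+2\sum_i\tr(K_iQ_i).
\]
Take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\delta>1$, apply Theorem \ref{thm:generic} with $F_t=0$ and $\varepsilon^2=L$. Now let $\delta\le1$, and put $\beta=\sqrt\delta$. Note that $\sqrt\lambda\le\ell/\sqrt N\le\delta$.

Extend an $s$-smooth function $f$ to $\R$ with H\"older norm at most $C$. Convolve it with a smooth, even, compactly supported probability density of bandwidth $\beta$. The result $\tilde f$ satisfies
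\[
|\tilde f-f|\le C\beta^s,\qquad|\tilde f'|\le C\beta^{(s-1)\wedge0},\qquad|\tilde f''|\le C\beta^{s-2}.
\]
Smoothing each component of $F\in\mathcal A(s)$ in this way gives a $C\beta^{s-2}$-regular function $\tilde F$. By Theorem \ref{thm:prep} and \eqref{eq:rkhs},
\[
\E\bigl(F(M)-\tilde F(\hat M)\bigr)^2\le C(\beta^{2s}+\beta^{2s-4}\delta^2)\le C\delta^s,\qquad
\|\tilde F\|_\kappa\le C\beta^{(s-1)\wedge0}.
\]
Also $\lambda\|\tilde F\|_\kappa^2\le C\delta^2\beta^{2s-4}=C\delta^s$. So Theorem \ref{thm:generic} applies with $\varepsilon=C\delta^{s/2}$. This proves the error bound when $s'=0$.

If $s'>0$, smooth $F_e$ in the same way and take $A=C\beta^{(s'-1)\wedge0}$. For $s'\le1$ we have $A\ell/\sqrt N\le C\delta^{(s'+1)/2}\le C\delta^{s'}$. For $s'>1$ we have $A=C$. In both cases $\varepsilon'\le C(\delta^{s'/2}+\ell^{1/2}N^{-1/4})$. Finally,
\[
\delta^{s/2}\ell^{1/2}N^{-1/4}\le\ell^{3/2}\delta^s+(N\ell)^{-1/2},\qquad \delta^s\le\delta^{(s+s')/2},
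\]
which proves the error bound.

The condition on the sequence of problems forces $s'>0$ and $\delta\to0$. Hence $\varepsilon,\varepsilon'\to0$, and Theorem \ref{thm:generic} gives $\E(\hat\Gamma_i-\Gamma_i)^2\to0$. Under the moment conditions, $\hat\sigma^2-\Var\Gamma_i\to0$ in probability. Lyapunov's central limit theorem for $\hat\tau^*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
By Theorem \ref{thm:prep}, Theorem \ref{thm:generic} applies with $\varepsilon=CA\delta$. Taking $\varepsilon'=1$ gives the first claim. For the second, $\varepsilon'\le C\{A\delta+(A\ell)^{1/2}N^{-1/4}\}$, and $A^{3/2}\delta\ell^{1/2}N^{-1/4}\le A^3\ell^{3/2}\delta^2+(N\ell)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The term $N^{-1/2}$ is the usual lower bound for a randomized trial with Bernoulli outcomes that do not depend on $U$. For the other term, we hide a binary confounder in many weak factors.

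\emph{Covariates.} Put
\[
r=\lceil R\sqrt m/4\rceil,\qquad k=2\lfloor p/(2r)\rfloor,\qquad q=\lceil\ell\rceil+1,\qquad h=\frac{R}{40q\sqrt r}.
\]
From $1\le R^2\le m\le p$ and $p\ge2$ we get $r\le p/2$ and $r\le2R\sqrt m$. It follows that
\begin{equation}\label{eq:params}
p/2\le rk\le p,\qquad qh\le\frac1{20},\qquad4\rho k(qh)^2\le\frac1{25},\qquad h^2\ge\frac{cR}{\ell^2\sqrt m}.
\end{equation}
For $\xi\in\{0,1\}$, let $\Pi_\xi$ put mass $2^{1-q}\binom ql$ at $lh$, for each $0\le l\le q$ with the same parity as $\xi$. A $q$th finite difference annihilates polynomials of degree below $q$. So $\Pi_0$ and $\Pi_1$ have the same moments of order below $q$.

Each subject draws a fair bit $\xi$ and then independent $\theta_1,\dots,\theta_r\sim\Pi_\xi$. Let $U\in\R^r$ have coordinates $\operatorname{logit}(1/2+\theta_b)$. Then $\|U\|\le5qh\sqrt r\le R$, and $U$ determines $\xi$. Form $r$ blocks of $k$ columns. Columns in block $b$ have the $b$th unit vector as loading, and the remaining columns have loading zero. Covariates are binary with the logistic link, and each is recorded independently with probability $\rho$. Thus $M_j=1/2+\theta_b$ in block $b$.

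\emph{The record hides $\xi$.} Relative to $\theta=0$, the record of one block has likelihood ratio $\mathcal L_\theta=\prod_j\{1+2\theta D_j(2X_j-1)\}$. Under $\theta=0$, $\E[\mathcal L_\theta\mathcal L_{\theta'}]=(1+4\rho\theta\theta')^k$. By moment matching and \eqref{eq:params},
\[
\E\Bigl(\int\mathcal L_\theta\,d(\Pi_1-\Pi_0)\Bigr)^2
=\sum_{l\ge q}\binom kl(4\rho)^l\Bigl(\int\theta^l\,d(\Pi_1-\Pi_0)\Bigr)^2\le\sum_{l\ge q}25^{-l}.
\]
So the two laws of one block are within $5^{-q}$ in total variation. The laws of $O$ given $\xi=0$ and given $\xi=1$ are therefore within $r5^{-q}\le1/(5N)$.

\emph{A smooth average reveals $\xi$.} For $0\le\alpha\le2$, put
\[
f_\alpha(x)=\frac{h^\alpha}{100}\Bigl(1-\cos\frac{\pi(x-1/2)}h\Bigr),\qquad\epsilon_\alpha=\frac{rk\,h^\alpha}{100p}.
\]
Then $p^{-1}\sum_jf_\alpha(M_j)=2\epsilon_\alpha\xi$ exactly. For $\alpha>0$, the function $1/2-\epsilon_\alpha+f_\alpha$ is $\alpha$-smooth. Hence $1/2+\epsilon_\alpha(2\xi-1)$ is a function of $M$ in $\mathcal A(\alpha)$.

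\emph{Two hypotheses.} Both use this law of $(U,O)$ and binary outcomes. Given $U$, the record, the treatment and the potential outcomes are independent. Set
\begin{align*}
\mathsf H_0:&\quad e=\tfrac12+\epsilon_{s'}(2\xi-1), &&\mu_t=\tfrac12+\epsilon_s(2\xi-1), &&\tau=0;\\
\mathsf H_1:&\quad e=\tfrac12, &&\mu_t=\tfrac12+2\epsilon_s\epsilon_{s'}(2t-1), &&\tau=4\epsilon_s\epsilon_{s'}.
\end{align*}
Assumptions \ref{as:unconf}--\ref{as:smooth} hold, with $g_0$ the identity clipped to $[0,1]$. Under either hypothesis, $T$ and $Y$ are fair bits with covariance $\epsilon_s\epsilon_{s'}$. So the pair $(T,Y)$ has the same law under both. Given $(T,Y)$, the law of $O$ is in each case a mixture of its laws given $\xi=0$ and $\xi=1$. The two laws of the full sample are thus within $1/5$ in total variation.

By Le Cam's two-point inequality, one of the two risks is at least $\frac12\cdot4\epsilon_s\epsilon_{s'}\cdot\frac45$. By \eqref{eq:params}, this is at least $c\,\ell^{-4}(R^2/m)^{(s+s')/4}$.

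\emph{Linear outcomes.} For $s=2$ we reparametrize. Let $U\in\R^{2r}$ have the coordinates $U_b^\pm=2\theta_b\pm f_2(1/2+\theta_b)$. Then $\|U\|\le3qh\sqrt{2r}\le R$. Half of block $b$ loads on $U_b^+$ and half on $U_b^-$. Their links are the inverses of $x\mapsto2x-1\pm f_2(x)$, extended by constants. These are increasing and $1$-Lipschitz on their ranges, and $M$ is unchanged. With $\alpha_j=\pm1$ on the two halves,
\[
\frac1p\sum_j\alpha_j\langle U,V_j\rangle=\frac1p\sum_jf_2(M_j)=2\epsilon_2\xi .
\]
So both hypotheses have outcomes of the stated linear form.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Draw $y_j\sim\mathcal N(0,I_r/2\pi)$ and put $V_j=y_j/\sqrt r$. With probability tending to one, all $\|V_j\|\le1$. Each subject draws a fair bit $\xi$ and a uniform unit vector $w$, and has $U=4\pi r\,\xi w$. Covariates are binary, with $g_j(t)=(1+c_0\sin t)/2$ and $c_0=\exp(-\pi/4)$.

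Let $\epsilon=c_0^2/16$. Outcomes are binary, with the conditional independence of the previous proof. Under $\mathsf H_0$, let
\[
e=\mu_0=\mu_1=\frac12-\epsilon+\frac1p\sum_j(M_j-1/2)^2 .
\]
Under $\mathsf H_1$, let $e=1/2$ and $\mu_t=1/2+2\epsilon^2(2t-1)$. When all $\|V_j\|\le1$, both laws satisfy every assumption except monotonicity. Their effects are $0$ and $4\epsilon^2$, so a uniformly consistent estimator would distinguish them.

We have $p^{-1}\sum_j(M_j-1/2)^2=2\epsilon\xi\{1-p^{-1}\sum_j\cos(2\langle U,V_j\rangle)\}$. Given $\xi=1$ and $w$, the cosines are independent with mean $\exp(-16\pi r)$. So replacing this average by $2\epsilon\xi$ in $\mathsf H_0$ changes the law of the sample by $O(N/\sqrt p)=o(1)$ in total variation. After this replacement, $(T,Y)$ depends on $U$ only through $\xi$, and has the same law under both hypotheses.

Now replace the covariate rows by independent fair bits, one subject at a time. Two consecutive versions of the sample are computationally indistinguishable. Indeed, given a CLWE instance $(y_j,z_j)_{j\le p}$, we can simulate all other subjects from the $y_j$. If the current subject has $\xi=0$, its row consists of fair bits. If it has $\xi=1$, draw $X_j$ with mean $(1+\sin2\pi z_j)/2$. For uniform $z_j$ this gives fair bits. Otherwise it gives the original law, because $\E\cos(2\pi\nu_j)=c_0$.

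There are polynomially many replacements, and at the end the two hypotheses give the same law. Hence no polynomial-time procedure distinguishes them.
\end{proof}

\end{document}
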